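# The Exact Lower Limit of the Optimal $H_\infty$ Performance under Perturbations of a Singular Plant

Claude

*Autonomous unpublished manuscript*

We study how the optimal value of the continuous-time $H_\infty$ output feedback problem depends on the state-space matrices of the plant. The plant is stabilizable and detectable and has no direct feedthrough from controls to measurements. Nothing is assumed about its ranks or zeros. The optimal value is upper semicontinuous, and we determine its lower limit at every such plant. The formula is obtained from the usual linear matrix inequalities by enlarging two subspaces and allowing one nonnegative eigenvalue for each redundant control or measurement. This gives a necessary and sufficient condition for continuity and the exact size of the largest jump. The lower limit is the value of a semidefinite program unless one of the two channels of the plant is both tall and rank deficient. In that remaining case, we show that computing it is NP-hard. For static state feedback, we characterize the systems whose optimal value is continuous for every choice of the disturbance matrices.

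**Keywords:** $H_\infty$ control, singular semidefinite programs, sensitivity, invariant zeros, matrix pencils

2020 Mathematical subject classification: 93B36, 93B35, 90C31, 90C22

## 1. Introduction

### 1.1. A singular plant and its perturbation

A *plant* $P$ is a real system

$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w, \tag{1}
$$

where $x\in\mathbb R^n$, $w\in\mathbb R^{m_1}$, $u\in\mathbb R^{m_2}$, $z\in\mathbb R^{p_1}$ and $y\in\mathbb R^{p_2}$. Throughout, $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. Let $\gamma(P)$ be the infimum of the $H_\infty$ norm of the closed loop from $w$ to $z$ over all internally stabilizing proper rational controllers. It is the value of a semidefinite program (SDP).

Such SDPs are often singular, in the sense that the dual has no strictly feasible point. Sekiguchi and Waki [9] exhibited a state feedback problem whose SDP value jumps when a coefficient matrix is perturbed, and gave sufficient conditions for continuity in terms of minimal faces. They then turned to perturbations of the plant itself. For some of these, continuity in their example was only observed numerically [9, Remark 4.9]. The general question behind their study is: *at which plants is $\gamma$ continuous, and how far can it jump at the others?*

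A controller that stabilizes $P$ also stabilizes nearby plants, with nearly the same performance. Hence $\gamma$ is upper semicontinuous, and the question is to determine

$$
\gamma_*(P)=\liminf_{P'\to P}\gamma(P'),
$$

where all the matrices in (1) may vary and their sizes are fixed.

The following plant shows what can happen:

$$
\dot x=-x+u_1,\qquad z_1=-2x+w_1+u_1,\qquad z_2=\tfrac12w_2,\qquad z_3=\tfrac14w_3,\qquad y=w. \tag{2}
$$

It has a second control $u_2$, which has no effect. The transfer function from $u_1$ to $z_1$ is $(s-1)/(s+1)$. For $t\ne0$, consider three perturbations:

- (P1) add $tu_2$ to $z_2$;
- (P2) add $tu_2$ to $z_1$;
- (P3) add $tu_2$ to $z_1$ and $tu_1$ to $z_2$.

Table 1: Optimal values for every $t\neq0$ (see Appendix A)

| Plant | (2) | (P1) | (P2) | (P3) |
|---|---|---|---|---|
| $\gamma$ | $1$ | $1$ | $1/2$ | $1/4$ |

In (P3), one redundant control both removes the limitation caused by the unstable zero and supplies a new actuator. Another source of jumps is a zero on the imaginary axis or at infinity, which a perturbation can make stable. We prove that these effects, together with their duals for measurements, account for the entire jump of every plant.

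### 1.2. Contribution and literature

The main contribution is Theorem 3.1, which gives two formulas for $\gamma_*(P)$. One is a finite-dimensional matrix problem with two inertia constraints. The other is a model matching problem with two rank constraints. The proof also shows that perturbations of the matrices in (1) are already as harmful as perturbations of arbitrary order, provided that the model matching data of the latter converge locally uniformly in the open right half-plane (Proposition 3.4).

The second contribution is Theorem 4.1, which characterizes the systems for which the optimal static state feedback performance is continuous for all $B_1$ and $D_{11}$. It covers the case left open in [9].

The third contribution concerns computation. The value $\gamma_*(P)$ is given by an SDP unless a channel is both tall and rank deficient (Corollary 3.2). In that case, deciding whether $\gamma_*(P)\le1$ is NP-hard (Theorem 4.3).

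Continuity of optimal $H_\infty$ performance was studied by Smith [10] and by Gahinet and Stoorvogel [3]; see also [2, 14]. Upper semicontinuity, continuity at regular plants, and the existence of jumps at singular plants are known from this literature. Scherer [7, 8] characterized the performance of a fixed plant with arbitrary zeros. Waki and Sebe [13] related invariant zeros to the failure of dual strict feasibility, and Trentelman [11] studied continuity for linear-quadratic problems. To our knowledge, neither the value of the lower limit nor a necessary and sufficient condition for continuity was known for general plants.

Several ingredients are classical. Moving boundary zeros by a bilinear change of frequency is a standard device [6], and Section 3.2 is a normal family argument. The instability of the eigenvalues of a singular pencil was pointed out by Wilkinson [15]. The main new steps are to replace actuators and sensors of arbitrary order by static ones (Section 3.3), and to produce these by a small perturbation, even though the two channels share the matrix $A$ (Section 3.4).

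Section 2 contains preliminaries, Section 3 the main theorem, and Section 4 the results on state feedback and complexity.

## 2. Preliminaries on closed loops and system pencils

Let $\Omega=\{s:\operatorname{Re}s>0\}$, $\partial\Omega=i\mathbb R\cup\{\infty\}$ and $\overline\Omega=\Omega\cup\partial\Omega$. Rational and holomorphic matrix functions are taken to be real on the real axis. We write $\|\cdot\|_\infty$ for the supremum of the spectral norm over $\Omega$, and $RH_\infty$ for the rational matrices with no pole in $\overline\Omega$. Vertical concatenation is denoted by $(a;b)$, and empty matrices are allowed.

The variable $\lambda=1/(s+1)$ identifies $\overline\Omega$ with the disc $|\lambda-\frac12|\le\frac12$. Polynomials in $\lambda$ belong to $RH_\infty$. For $0<r<1$, the map

$$
\mu_r:\lambda\mapsto\tfrac12+r(\lambda-\tfrac12)
$$

sends $\overline\Omega$ into $\Omega$.

A *channel* is a quadruple $\Sigma=(A,B,C,D)$ with $n$ states, $m$ inputs and $p$ outputs. We put

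$$
S=\begin{pmatrix}A-sI&B\\C&D\end{pmatrix},\qquad
\widehat S=S\begin{pmatrix}\lambda I&0\\0&I\end{pmatrix}
=\begin{pmatrix}\lambda(A+I)-I&B\\\lambda C&D\end{pmatrix},\qquad
\mathcal U=\operatorname{Im}\begin{pmatrix}B\\D\end{pmatrix}.
$$

The two channels of $P$ are

$$
\Sigma_u=(A,B_2,C_1,D_{12}),\qquad \Sigma_y=(A^T,C_2^T,B_1^T,D_{21}^T).
$$

Objects attached to them carry a subscript $\nu\in\{u,y\}$.

### 2.1. Two descriptions of the optimal value

For symmetric $X,Y$ and $\beta>0$, let

$$
M_u=\begin{pmatrix}AX+XA^T&XC_1^T\\C_1X&-\beta I\end{pmatrix}
+\frac1\beta\begin{pmatrix}B_1\\D_{11}\end{pmatrix}\begin{pmatrix}B_1\\D_{11}\end{pmatrix}^T,
$$

$$
M_y=\begin{pmatrix}A^TY+YA&YB_1\\B_1^TY&-\beta I\end{pmatrix}
+\frac1\beta\begin{pmatrix}C_1^T\\D_{11}^T\end{pmatrix}\begin{pmatrix}C_1^T\\D_{11}^T\end{pmatrix}^T.
$$

For a subspace $\mathcal V$, let $\operatorname{ind}(M,\mathcal V)$ be the number of nonnegative eigenvalues, with multiplicity, of the quadratic form $M$ restricted to $\mathcal V^\perp$. Thus $\operatorname{ind}(M,\mathcal V)\le k$ if and only if $M$ is negative definite on $(\mathcal V+\operatorname{span}\{c_1,\dots,c_k\})^\perp$ for some vectors $c_i$.

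**Theorem 2.1** ([1, 5]). *We have $\gamma(P)<\beta$ if and only if there exist $X,Y$ such that*

$$
\begin{pmatrix}X&I\\I&Y\end{pmatrix}\succ0,\qquad
\operatorname{ind}(M_u,\mathcal U_u)=\operatorname{ind}(M_y,\mathcal U_y)=0 .
$$

For each channel, fix $F$ such that $A+BF$ is Hurwitz, and define

$$
\Pi=\big((C+DF)(sI-A-BF)^{-1},\ I\big),\qquad T=\Pi\,(B;D).
$$

Let $T_0$ be the closed loop of the observer-based controller with feedback gain $F_u$ and observer gain $F_y^T$.

**Theorem 2.2** (Youla parametrization, [16, Chapter 12]). *The closed loops of the stabilizing controllers are exactly the matrices $T_0+T_uQT_y^T$ with $Q\in RH_\infty$.*

The same gains can be used for all plants near $P$. Then $T_0$, $T_\nu$ and $\Pi_\nu$ depend continuously on the plant in the norm $\|\cdot\|_\infty$.

With $\Phi=(sI-A-BF)^{-1}B$, direct multiplication gives

$$
\Pi S=T\,(-F,\ I),\qquad \Pi\widehat S=T\,(-\lambda F,\ I),\qquad
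(0;T)=\widehat S\,\big((s+1)\Phi;\ I+F\Phi\big). \tag{3}
$$

For $\operatorname{Re}s\ge0$, the kernel of $\Pi(s)$ is the $n$-dimensional range of $S(s)(I;F)$. Hence, for every matrix $V$ with $n+p$ rows,

$$
\operatorname{rank}(S(s),V)=n+\operatorname{rank}(T(s),\Pi(s)V). \tag{4}
$$

Suppose that $J_u,J_y$ are constant matrices with $\operatorname{Im}J_\nu\supseteq\mathcal U_\nu$. Let $P[J_u,J_y]$ be the plant obtained by appending the columns of $J_\nu$ to the matrix $(B;D)$ of $\Sigma_\nu$. It has more controls and measurements than $P$. Padding the gains with zeros in Theorem 2.2, we see that its closed loops are

$$
T_0+\Pi_uJ_u\,Q\,(\Pi_yJ_y)^T,\qquad Q\in RH_\infty. \tag{5}
$$

### 2.2. The defect and the enlarged input space

The *defect* of a channel is

$$
k=n+m-\operatorname{rank}_{\mathbb R(s)}S
=m-\operatorname{rank}_{\mathbb R(s)}\big(D+C(sI-A)^{-1}B\big).
$$

By (4), it also equals $m-\operatorname{rank}_{\mathbb R(s)}T$. Thus $k_u$ counts the redundant controls and $k_y$ the redundant measurements.

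If $k=0$, we call a rational vector *admissible* when it has no pole in $\Omega$; it may be improper. If $k\ge1$, every rational vector is admissible. Define

$$
\mathcal B=\{c\in\mathbb R^{n+p}: c=Sg\text{ for some admissible }g\}\supseteq\mathcal U .
$$

We call subspaces $\mathcal R\subseteq\mathbb R^n$ and $\mathcal V\subseteq\mathbb R^{n+p}$ a *$k$-pair* of the channel if

$$
\widehat S(\lambda)(\mathcal R\oplus\mathbb R^m)\subseteq\mathcal V\quad(\lambda\in\mathbb R),
\qquad \dim\mathcal V=\dim\mathcal R+m-k .
$$

**Lemma 2.3.** *There is a decomposition $\mathbb R^n=\mathcal R\oplus\mathcal R'$ with the following properties.*

1. *$(\mathcal R,\mathcal B)$ is a $k$-pair.*
2. *Let $J$ be a basis matrix of $\mathcal B$, and let $\widehat S'$ be the restriction of $\widehat S$ to $\mathcal R'\oplus0$. Then $N=(J,\widehat S')$ has full column rank at every point of $\partial\Omega$, and at every point of $\overline\Omega$ if $k\ge1$.*

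*In particular, $\widehat S=NH$ for some $H\in RH_\infty$, and $N(s)$ and $S(s)$ have the same range for all but finitely many $s$.*

*Proof.* By Kronecker's theorem [4, Chapter XII], constant real changes of bases turn any real pencil into a direct sum of blocks of four types:

- (K1) the $e\times(e+1)$ blocks $(0,I)-s(I,0)$, $e\ge0$, which have polynomial right inverses;
- (K2) the transposes of these blocks;
- (K3) square blocks with polynomial inverses;
- (K4) blocks $M-sI$, where the spectrum of $M$ is one real number or one conjugate pair.

Apply this to the pencil $\bar S:\mathbb R^n\to\mathbb R^{n+p}/\mathcal U$ induced by $(A-sI;C)$. Let $\bar S_2:\mathcal R'\to\mathcal W'$ consist of the blocks (K2) and, if $k=0$, the blocks (K4) with spectrum in $\Omega$. Let $\bar S_1:\mathcal R\to\mathcal W$ consist of the other blocks.

Every constant vector in $\mathcal W$ equals $\bar S_1g$ for an admissible $g$. On the other hand, suppose that $\bar S_2g$ is constant with $g$ admissible. The pencil $\bar S_2$ has full column rank at every finite point where $g$ may have a pole, so $g$ is a polynomial. The coefficient of $s$ in $\bar S_2$ has full column rank, so $g=0$. Therefore $\mathcal B$ is the preimage of $\mathcal W$ in $\mathbb R^{n+p}$.

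This proves the inclusion in 1. The dimension formula follows from

$$
n+m-k=\dim\mathcal U+\dim\mathcal W+\dim\mathcal R'=\dim\mathcal B+n-\dim\mathcal R .
$$

Finally, $N$ has full column rank exactly where $\lambda\bar S_2$ does, which gives 2. $\square$

## 3. Main results

### 3.1. The lower limit of the optimal value

Define

$$
\gamma_{\rm mat}(P)=\inf_{\beta>0,\,X,\,Y}\left\{\beta:
\begin{pmatrix}X&I\\I&Y\end{pmatrix}\succ0,\quad
\operatorname{ind}(M_u,\mathcal B_u)\le k_u,\quad
\operatorname{ind}(M_y,\mathcal B_y)\le k_y\right\}. \tag{6}
$$

An *extension* of a channel is a real matrix $J^+=(J,c_1,\dots,c_k)$, where $J$ is a basis matrix of $\mathcal B$ and the $c_i$ are arbitrary vectors. By Theorem 2.1,

$$
\gamma_{\rm mat}(P)=\inf\big\{\gamma(P[J_u^+,J_y^+]): J_\nu^+\text{ is an extension of }\Sigma_\nu\big\}. \tag{7}
$$

For the second formula, put $U_\nu=T_\nu$ if $k_\nu=0$ and $U_\nu=I$ if $k_\nu\ge1$. Let $\mathcal D(P)$ be the set of matrices $\Delta=U_uQU_y^T$, with $Q$ holomorphic in $\Omega$ but possibly unbounded, that satisfy

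$$
\operatorname{rank}(T_u,\Delta)\le m_2,\qquad
\operatorname{rank}(T_y,\Delta^T)\le p_2\qquad\text{throughout }\Omega. \tag{8}
$$

Set

$$
\gamma_{\rm hol}(P)=\inf\{\|T_0+\Delta\|_\infty:\Delta\in\mathcal D(P)\}. \tag{9}
$$

**Theorem 3.1.** *For every stabilizable and detectable plant (1),*

$$
\gamma_*(P)=\gamma_{\rm mat}(P)=\gamma_{\rm hol}(P),
$$

*and the infimum in (9) is attained. In particular, $\gamma$ is continuous at $P$ if and only if $\gamma(P)=\gamma_{\rm mat}(P)$.*

We call a channel *tall* if $m<p$ and *rank deficient* if $k\ge1$.

**Corollary 3.2.** *If a channel is rank deficient and not tall, its inertia constraint can be deleted from (6) without changing the value. Consequently, if neither channel is both tall and rank deficient, then $\gamma_*(P)$ is the value of an SDP in $(\beta,X,Y)$.*

*Proof.* Suppose that $k_u\ge1$ and $m_2\ge p_1$. Then $U_u=I$ and the first condition in (8) is void. Appending the columns of $I_{n+p_1}$ to $(B_2;D_{12})$ therefore does not change (9). For the new plant, $\mathcal B_u^\perp=0$, so the constraint on $M_u$ is void. Now apply Theorem 3.1 to both plants. The other channel is treated in the same way. A constraint with $k_\nu=0$ is a strict linear matrix inequality by the Schur complement. $\square$

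*Example* 3.3. For the plant (2), we have $k_u=1$, $\mathcal B_u=\mathbb R^2\oplus0$ and $\mathcal B_y=\mathbb R^4$. The restriction of $M_u$ to $\mathcal B_u^\perp$ is $\operatorname{diag}(\frac1{4\beta}-\beta,\frac1{16\beta}-\beta)$. It has at most one nonnegative eigenvalue exactly when $\beta>1/4$. Hence (P3) attains the lower limit.

To prove Theorem 3.1, we show that $\gamma_{\rm hol}\le\gamma_*$, $\gamma_{\rm mat}\le\gamma_{\rm hol}$ and $\gamma_*\le\gamma_{\rm mat}$, in this order.

### 3.2. A bound for perturbations of arbitrary order

**Proposition 3.4.** *Let $T_0^j,T_u^j,T_y^j,Q^j$ be holomorphic in $\Omega$, and suppose that the first three converge locally uniformly to $T_0,T_u,T_y$. If*

$$
\beta=\liminf_j\|T_0^j+T_u^jQ^j(T_y^j)^T\|_\infty<\infty,
$$

*then $\|T_0+\Delta\|_\infty\le\beta$ for some $\Delta\in\mathcal D(P)$.*

*Proof.* By Montel's theorem, we may assume that $\Delta^j=T_u^jQ^j(T_y^j)^T$ converges locally uniformly to some $\Delta$ with $\|T_0+\Delta\|_\infty\le\beta$. The inequalities (8) hold for $(T_u^j,T_y^j,\Delta^j)$ and pass to the limit.

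Write $\Delta^j=U_u^j\tilde Q^j(U_y^j)^T$, where $U_\nu^j=T_\nu^j$ if $k_\nu=0$ and $U^j_\nu=I$ otherwise. Each $U_\nu$ has full column rank over $\mathbb R(s)$, so it has a maximal minor that is not identically zero. On the boundary of any closed disc in $\Omega$ whose boundary avoids the zeros of these two minors, $\tilde Q^j$ converges uniformly. By the maximum principle, it converges uniformly on the disc. Thus $\tilde Q^j$ has a holomorphic limit $Q$ in $\Omega$, and $\Delta=U_uQU_y^T$. $\square$

### 3.3. Reduction to static actuators and sensors

Let $J_\nu$ and $N_\nu$ be as in Lemma 2.3.

**Lemma 3.5.** *If $\gamma_{\rm hol}(P)<\beta$, there exist $\Theta_\nu\in RH_\infty$ with $k_\nu$ columns and $Q\in RH_\infty$ such that*

$$
\big\|T_0+(\Pi_uJ_u,\Theta_u)\,Q\,(\Pi_yJ_y,\Theta_y)^T\big\|_\infty<\beta. \tag{10}
$$

*Proof.* Choose $\Delta\in\mathcal D(P)$ with $\|T_0+\Delta\|_\infty<\beta$. If $k_\nu=0$, let $\tilde N_\nu=N_\nu$. If $k_\nu\ge1$, then $N_\nu$ has full column rank on $\overline\Omega$. By the Smith form over the principal ideal domain $RH_\infty$ [12], we can complete it to a square matrix $\tilde N_\nu=(N_\nu,N_\nu')$ that is invertible over $RH_\infty$.

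In both cases $(0;U_\nu)=\tilde N_\nu H_\nu$ for some $H_\nu\in RH_\infty$. For $k_\nu=0$, this follows from (3) and Lemma 2.3. Consequently

$$
\begin{pmatrix}0&0\\0&\Delta\end{pmatrix}=\tilde N_uZ\tilde N_y^T,
\qquad \Delta=(\Pi_u\tilde N_u)Z(\Pi_y\tilde N_y)^T, \tag{11}
$$

with $Z$ holomorphic in $\Omega$. Since $\Delta$ is bounded and both $\tilde N_\nu$ have full column rank on $\partial\Omega$, the matrix $Z$ is bounded.

Suppose that $k_u\ge1$, and let $Z'$ consist of the rows of $Z$ corresponding to $N_u'$. At all but finitely many points of $\Omega$, Lemma 2.3, (4), (8) and (11) give

$$
\operatorname{rank}N_u+\operatorname{rank}Z'
=\operatorname{rank}\big(S_u,(0;\Delta)\big)
\le n+m_2=\operatorname{rank}N_u+k_u .
$$

Hence $\operatorname{rank}Z'\le k_u$ throughout $\Omega$. If $k_y\ge1$, the columns of $Z$ corresponding to $N_y'$ likewise have rank at most $k_y$.

Replacing $Z$ by $Z\circ\mu_r$ preserves these rank bounds. Since $Z$ is bounded and the other factors are continuous on $\overline\Omega$,

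$$
\big\|T_0+(\Pi_u\tilde N_u)(Z\circ\mu_r)(\Pi_y\tilde N_y)^T-(T_0+\Delta)\circ\mu_r\big\|_\infty\to0\qquad(r\to1).
$$

We may therefore assume that the rank bounds hold, that $\|T_0+(\Pi_u\tilde N_u)Z(\Pi_y\tilde N_y)^T\|_\infty<\beta$, and that the entries of $Z$ lie in the ring $\mathcal A$ of functions holomorphic near the closed $\lambda$-disc.

Each nonzero element of $\mathcal A$ is a polynomial times a unit, so $\mathcal A$ is a principal ideal domain. The Smith form of $Z'$ gives matrices $E_u,E_u^-$ over $\mathcal A$ such that $Z'=E_uE_u^-Z'$ and $E_u$ has $k_u$ columns, after padding with zeros if necessary. Put $\mathbf E_u=\operatorname{diag}(I,E_u)$ and $\mathbf E_u^-=\operatorname{diag}(I,E_u^-)$. Define $\mathbf E_y,\mathbf E_y^-$ in the same way from $Z^T$, and use identity matrices when $k_\nu=0$. Then

$$
Z=\mathbf E_uZ_1\mathbf E_y^T,\qquad Z_1=\mathbf E_u^-Z(\mathbf E_y^-)^T .
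$$

Approximate $E_u,E_y,Z_1$ by Taylor polynomials at $\lambda=\frac12$, closely enough to keep the strict norm bound, and put $\Theta_\nu=\Pi_\nu N_\nu'E_\nu$. By (3) and $\mathcal U_\nu\subseteq\mathcal B_\nu$, the matrix $\Pi_\nu N_\nu$ is $\Pi_\nu J_\nu$ times a matrix in $RH_\infty$. This yields (10). $\square$

The orders of $\Theta_u$ and $\Theta_y$ may be arbitrarily large. The next lemma eliminates their states.

**Lemma 3.6.** *If (10) holds, then $\gamma_{\rm mat}(P)\le\beta$.*

*Proof.* Write $\Theta_\nu=d_\nu+c_\nu(sI-a_\nu)^{-1}b_\nu$ with $a_\nu$ Hurwitz. Form a plant $\tilde P$ from $P[J_u,J_y]$ by adding a control $v\in\mathbb R^{k_u}$, a measurement $y'\in\mathbb R^{k_y}$ and the equations

$$
\dot\xi=a_u\xi+b_uv,\qquad \dot\chi=a_y^T\chi+c_y^Tw,\qquad y'=b_y^T\chi+d_y^Tw,
$$

and by adding $c_u\xi+d_uv$ to $z$. The original gains, padded with zeros, are stabilizing for $\tilde P$. Theorem 2.2 then shows that the matrix in (10) is one of its closed loops. Hence Theorem 2.1 provides matrices $\tilde X,\tilde Y$ for $\tilde P$ at level $\beta$, with blocks indexed by $x,\xi,\chi$. Define

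$$
X=\tilde X_{xx}-\tilde X_{x\xi}\tilde X_{\xi\xi}^{-1}\tilde X_{\xi x},\qquad
Y=\tilde Y_{xx}-\tilde Y_{x\chi}\tilde Y_{\chi\chi}^{-1}\tilde Y_{\chi x}.
$$

Take the principal submatrix of $\left(\begin{smallmatrix}\tilde X&I\\I&\tilde Y\end{smallmatrix}\right)$ on the indices $(x,\xi)$ of the first block and $(x,\chi)$ of the second. Its Schur complement with respect to $(\xi,\chi)$ is $\left(\begin{smallmatrix}X&I\\I&Y\end{smallmatrix}\right)$, which is therefore positive definite.

For $(\varphi;\psi)\in\mathcal B_u^\perp$, set

$$
\varphi'=-\tilde X_{\xi\xi}^{-1}\tilde X_{\xi x}\varphi,\qquad \tilde\varphi=(\varphi;\varphi';0).
$$

Then $\tilde X\tilde\varphi=(X\varphi;0;*)$. We have $\tilde A=\operatorname{diag}(A,a_u,a_y^T)$, $\tilde B_1=(B_1;0;c_y^T)$ and $\tilde C_1=(C_1,c_u,0)$, so

$$
\tilde\varphi^T\tilde A\tilde X\tilde\varphi=\varphi^TAX\varphi,\qquad
\tilde C_1\tilde X\tilde\varphi=C_1X\varphi,\qquad
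\tilde B_1^T\tilde\varphi=B_1^T\varphi .
$$

Thus the value of the form $\tilde M_u$ at $(\tilde\varphi;\psi)$ equals the value of $M_u$ at $(\varphi;\psi)$. Moreover, $(\tilde\varphi;\psi)\in\tilde{\mathcal U}_u^\perp$ as soon as $b_u^T\varphi'+d_u^T\psi=0$. These are $k_u$ linear conditions on $(\varphi;\psi)$. Hence $\operatorname{ind}(M_u,\mathcal B_u)\le k_u$. Exchanging the roles of the two channels gives $\operatorname{ind}(M_y,\mathcal B_y)\le k_y$. $\square$

### 3.4. Construction of the perturbations

For a constant matrix $V$ with $n+p$ rows and $\eta>0$, let $\mathcal O(V,\eta)$ be the set of channels of the given dimensions such that

$$
\|\widehat SH-V\|_\infty<\eta\quad\text{for some }H\in RH_\infty .
$$

This set is open. Also, $\mathcal O(V',\eta/2)\subseteq\mathcal O(V,\eta)$ whenever $\|V'-V\|<\eta/2$.

We use the following *normalization*. Let $G(\lambda)$ have $n$ columns affine in $\lambda$, followed by $m$ constant columns, and let its coefficients be close to those of $\widehat S_\Sigma$. Write the first $n$ columns of $G(0)$ as $-(G';G'')$, with $G'$ square, and put

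$$
\Lambda=\begin{pmatrix}G'&0\\G''&I\end{pmatrix}^{-1}.
$$

The first $n$ columns of $\Lambda G(0)$ are $-(I;0)$. Hence $\Lambda G=\widehat S_{\Sigma'}$ for a unique channel $\Sigma'$. As $G\to\widehat S_\Sigma$, we have $\Lambda\to I$ and $\Sigma'\to\Sigma$.

**Lemma 3.7.** *Suppose that $\Sigma$ has a $k$-pair $(\mathcal R,\mathcal V)$ for some integer $k\ge1$, not necessarily equal to its defect. Let $V$ consist of a basis of $\mathcal V$ followed by $k$ arbitrary columns. Then $\Sigma$ lies in the closure of $\mathcal O(V,\eta)$ for every $\eta>0$.*

*Proof.* Let $d=\dim\mathcal R+m$, which is the number of columns of $V$. Let $\iota$ be a basis matrix of $\mathcal R\oplus\mathbb R^m$, and let $\pi$ be a left inverse of $\iota$. Then

$$
\widehat S\iota=V(G_0+\lambda G_1),
$$

where $G_0,G_1$ are $d\times d$ matrices whose last $k$ rows vanish.

We claim that if two square matrices $G_0,G_1$ have their ranges in a common proper subspace $\mathcal W$, then there are bases $(e_i)$ of the domain and $(f_i)$ of the target in which $G_0$ is upper triangular and $G_1$ is strictly upper triangular. This is clear if $\mathcal W=0$. Otherwise, choose $0\ne e_1\in\ker G_1$ and $0\neq f_1\in\mathcal W$ with $G_0e_1\in\mathbb Rf_1$. The induced maps from $\mathbb R^d/\mathbb Re_1$ to $\mathbb R^d/\mathbb Rf_1$ have their ranges in the proper subspace $\mathcal W/\mathbb Rf_1$. The claim follows by induction on $d$.

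Define $\Gamma$ by $\Gamma e_i=f_i$. For small $t\ne0$, the determinant of $G_0+\lambda G_1+t\Gamma$ is a nonzero constant, so its inverse is polynomial in $\lambda$. Normalizing $\widehat S+tV\Gamma\pi$ gives channels $\Sigma_t\to\Sigma$ and matrices $\Lambda_t\to I$ with

$$
\widehat S_{\Sigma_t}\,\iota\,(G_0+\lambda G_1+t\Gamma)^{-1}=\Lambda_tV\to V. \qquad\square
$$

This perturbation changes $A$, and so it may destroy the $k$-pair of the other channel. The next proposition handles both channels at once.

**Proposition 3.8.** *Let $J_\nu^+$ be an extension of $\Sigma_\nu$ for $\nu=u,y$, and let $\eta>0$. There are plants arbitrarily close to $P$ whose channels lie in $\mathcal O(J_u^+,\eta)$ and $\mathcal O(J_y^+,\eta)$, respectively.*

*Proof.* Let $(\mathcal R_\nu,\mathcal B_\nu)$ be the $k_\nu$-pairs of Lemma 2.3. We keep $D_{11}$ fixed.

*Case 1: one defect is zero.* By symmetry, assume that $k_y=0$. For each channel, normalize $\widehat S\circ\mu_r$ to obtain $\widehat S_{\Sigma^r}=\Lambda^r(\widehat S\circ\mu_r)$. The new state matrix satisfies

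$$
A^r+I=r\big(I-\tfrac{1-r}2(A+I)\big)^{-1}(A+I).
$$

This operation commutes with transposition. Therefore $\Sigma_u^r$ and $\Sigma_y^r$ are the channels of a single plant, which tends to $P$ as $r\to1$.

If a channel has $k=0$, the definition of $\mathcal B$ gives $J^+=\widehat Sg$, with $g$ rational and without poles in $\Omega$. Then $g\circ\mu_r\in RH_\infty$ and $\widehat S_{\Sigma^r}(g\circ\mu_r)=\Lambda^rJ^+$. So $\Sigma^r\in\mathcal O(J^+,\eta)$ for $r$ near $1$.

If a channel has $k\ge1$, then $(\mathcal R,\Lambda^r\mathcal B)$ is a $k$-pair of $\Sigma^r$. By Lemma 3.7 with $V=\Lambda^rJ^+$, the channel $\Sigma^r$ lies in the closure of $\mathcal O(J^+,\eta)$ for $r$ near $1$.

Fix such an $r$, and move $\Sigma_u^r$ into $\mathcal O(J_u^+,\eta)$. If this last perturbation is small enough, the other channel stays in the open set $\mathcal O(J_y^+,\eta)$.

*Case 2: both defects are positive.* Choose a basis of $\mathbb R^n$ such that each of $\mathcal R_u$ and $\mathcal R_y^\perp$ is spanned by basis vectors. Let $\mathcal T$ be the space of matrices that are diagonal in this basis. For $E\in\mathcal T$, we have $E\mathcal R_u\subseteq\mathcal R_u$ and $E^T\mathcal R_y\subseteq\mathcal R_y$. Taking $\lambda=0$ in the definition of a pair shows that $\mathcal R_\nu\oplus0\subseteq\mathcal B_\nu$. Hence replacing $A$ by $A+E$ preserves both pairs.

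For a square matrix $A_0$, consider the linear map

$$
\mathbb R^{n\times n}\times\mathcal T\to\mathbb R^{n\times n},\qquad (L,E)\mapsto LA_0-A_0L+E. \tag{12}
$$

It is onto when $A_0$ is an element $E_1\in\mathcal T$ with distinct eigenvalues. Thus, for large $\tau$, it is onto when $A_0=E_1+\tau^{-1}A$, and hence when $A_0=A+\tau E_1$. In the latter case its minors are polynomials in $\tau$, so it is onto for all but finitely many $\tau$. Fix $A_0=A+\tau E_1$ with $\tau$ small and (12) onto. By the implicit function theorem, every $A'$ near $A_0$ can be written as

$$
A'=W(A_0+E)W^{-1},\qquad E\in\mathcal T,
$$

where $W\to I$ and $E\to0$ as $A'\to A_0$.

By Lemma 3.7, choose $(A',B_2',C_1',D_{12}')\in\mathcal O(J_u^+,\eta)$ close to $(A_0,B_2,C_1,D_{12})$. Complete it to a plant by setting

$$
B_1'=WB_1,\qquad C_2'=C_2W^{-1},\qquad D_{21}'=D_{21}.
$$

The second channel of this plant is similar to $((A_0+E)^T,C_2^T,B_1^T,D_{21}^T)$. It therefore has the $k_y$-pair $(W^{-T}\mathcal R_y,\operatorname{diag}(W^{-T},I)\mathcal B_y)$. If $W$ is close enough to $I$, Lemma 3.7 places this channel in the closure of $\mathcal O(J_y^+,\eta)$. A final small perturbation moves it into that set and keeps the first channel in the open set $\mathcal O(J_u^+,\eta)$. $\square$

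*Proof of Theorem 3.1.* Take $P^j\to P$ with $\gamma(P^j)\to\gamma_*(P)$, and apply Proposition 3.4 to nearly optimal closed loops. This gives $\Delta\in\mathcal D(P)$ with $\|T_0+\Delta\|_\infty\le\gamma_*(P)$. By Lemmas 3.5 and 3.6,

$$
\gamma_{\rm mat}(P)\le\gamma_{\rm hol}(P)\le\|T_0+\Delta\|_\infty\le\gamma_*(P).
$$

It remains to prove that $\gamma_*(P)\le\gamma_{\rm mat}(P)$. Fix extensions $J_\nu^+$. Proposition 3.8 gives a new sequence $P^j\to P$ and matrices $H_\nu^j\in RH_\infty$ such that $\widehat S_\nu^jH_\nu^j\to J_\nu^+$ uniformly. By (3),

$$
T_\nu^j\,(-\lambda F_\nu,\ I)H_\nu^j=\Pi_\nu^j\widehat S_\nu^jH_\nu^j\to\Pi_\nu J_\nu^+ .
$$

By Theorem 2.2 and (5), every closed loop of $P[J_u^+,J_y^+]$ is therefore a uniform limit of closed loops of the plants $P^j$. Hence $\gamma_*(P)\le\gamma(P[J_u^+,J_y^+])$, and (7) gives the required inequality. The continuity criterion follows from upper semicontinuity. $\square$

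## 4. State feedback and computational complexity

### 4.1. Continuity under state feedback

Let $\gamma_{\rm sf}$ be the optimal value over stabilizing static feedbacks $u=Kx$. Let $P^{\rm FI}$ be the plant with full information $y=(x,w)$, and put $G=\Pi_u(B_1;D_{11})$. Writing $u=F_ux+v$, we see that the closed loops of $P^{\rm FI}$ are $G+T_uQ$ with $Q\in RH_\infty$.

By the bounded real lemma and the elimination lemma [1, 5], $\gamma_{\rm sf}(P)<\beta$ if and only if $\|D_{11}\|<\beta$ and $\operatorname{ind}(M_u,\mathcal U_u)=0$ for some $X\succ0$. Hence

$$
\gamma_{\rm sf}(P)=\max\{\|D_{11}\|,\gamma(P^{\rm FI})\}
=\max\Big\{\|D_{11}\|,\inf_{Q\in RH_\infty}\|G+T_uQ\|_\infty\Big\}. \tag{13}
$$

The condition on $M_y$ in Theorem 2.1 is void for all plants near $P^{\rm FI}$. Theorem 3.1 and (7) therefore give

$$
\liminf_{P'\to P}\gamma_{\rm sf}(P')=\max\{\|D_{11}\|,\gamma_*(P^{\rm FI})\}
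=\inf_{J^+}\gamma_{\rm sf}(P[J^+]), \tag{14}
$$

where $J^+$ ranges over the extensions of $\Sigma_u$, and $P[J^+]$ has only its control channel enlarged.

**Theorem 4.1.** *Fix $(A,B_2,C_1,D_{12})$ with $(A,B_2)$ stabilizable, and let $S=S_u$. The value $\gamma_{\rm sf}$, as a function of all the plant matrices, is continuous at this system for every $m_1$, $B_1$ and $D_{11}$ if and only if at least one of the following holds:*

1. *$S(i\omega)$ has full column rank for every $\omega\in\mathbb R$;*
2. *$\operatorname{Im}S(s)\supseteq\mathbb C^n\oplus0$ for every $s\in\mathbb C$ with $\operatorname{Re}s\ge0$.*

*Proof.* We begin with an approximation. Let $\Delta=T_uQ\in RH_\infty$ be strictly proper, where $Q$ is rational and has no finite pole with $\operatorname{Re}s\ge0$. For a large fixed $\ell$, the matrix $Q_\varepsilon=(1+\varepsilon s)^{-\ell}Q$ lies in $RH_\infty$, and $T_uQ_\varepsilon\to\Delta$ uniformly as $\varepsilon\downarrow0$. Since $(G+\Delta)(\infty)=D_{11}$, (13) gives

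$$
\gamma_{\rm sf}(P)\le\|G+\Delta\|_\infty. \tag{15}
$$

Assume 1. Then $k_u=0$ and $J^+=Sg$, where $g$ has no pole in $\Omega$. By the rank assumption, $g$ has no pole on $i\mathbb R$ either. A stabilizing static feedback for $P[J^+]$ has a closed loop $G+\Pi_uJ^+Q'$ with $Q'\in RH_\infty$ strictly proper. Since $\Pi_uJ^+=T_u(-F_u,I)g$, (15) gives $\gamma_{\rm sf}(P)\le\gamma_{\rm sf}(P[J^+])$. Continuity follows from (14) and upper semicontinuity.

Assume 2, and take the Kronecker form of $S$ itself. The range of the coefficient of $s$ is $\mathbb R^n\oplus0$. Condition 2 therefore excludes the blocks (K2) with $e\ge1$ and the blocks (K4) with spectrum in the closed right half-plane. Apart from zero rows, the remaining blocks have right inverses without finite poles in that half-plane. Thus $(B_1;0)=Sg$ for some $g$ without such poles. Apply (15) to

$$
\Delta=-\Pi_u(B_1;0)=-T_u(-F_u,I)g=D_{11}-G .
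$$

We obtain $\gamma_{\rm sf}(P)=\|D_{11}\|$, and continuity again follows from (14).

Now assume that neither condition holds. We claim that there are $b\in\mathbb R^n$, a point $s_0$ with $\operatorname{Re}s_0\ge0$, and an extension $J^+$ such that

$$
(b;0)\in\operatorname{Im}J^+,\qquad (b;0)\notin\operatorname{Im}S(s_0).
$$

If $k_u\ge1$, the failure of 2 provides $b$ and $s_0$, and we use $(b;0)$ as a free column of $J^+$. If $k_u=0$, the failure of 1 provides a block (K4) of $S$ with an eigenvalue $s_0\in i\mathbb R$. The target space of this block lies in $\mathbb R^n\oplus0$ and in $\mathcal B_u$, but not in $\operatorname{Im}S(s_0)$. This proves the claim.

Take $B_1=b$ and $D_{11}=0$. Then $G=\Pi_u(b;0)$ can be cancelled in $P[J^+]$, so the lower limit (14) is zero by (13). On the other hand, $G(s_0)\notin\operatorname{Im}T_u(s_0)$ by (4). Hence $\gamma_{\rm sf}(P)>0$. $\square$

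*Example* 4.2. The system of [9] has

$$
A=\begin{pmatrix}-1&-1\\1&0\end{pmatrix},\quad B_2=\begin{pmatrix}0\\1\end{pmatrix},\quad
C_1=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad D_{12}=\begin{pmatrix}2\\-1\end{pmatrix}.
$$

The equation $S(s)(x;u)=0$ forces $x_2=0$, $u=-x_1$ and $(s+1)x_1=0$. Thus condition 1 holds, and the optimal value is continuous under all perturbations of the plant, including those of [9, Remark 4.9].

More generally, a stable invariant zero or a column rank deficiency of $D_{12}$ destroys dual strict feasibility [13, Theorem 3.5]. Under condition 1, neither causes a jump when the plant is perturbed.

### 4.2. Hardness for tall rank-deficient channels

**Theorem 4.3.** *For plants with rational entries, deciding whether $\gamma_*(P)\le1$ is NP-hard. This holds even if $A$ is Hurwitz, $y=w$, and $\Sigma_u$ is tall and rank deficient. Deciding whether the lower limit of $\gamma_{\rm sf}$ is at most $1$ is also NP-hard.*

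*Proof.* Let $H_1,\dots,H_N$ be symmetric integer $p\times p$ matrices, with $p\ge2$. Deciding whether the forms $v^TH_iv$ have a common nonzero real zero is NP-hard, since the equations $v_j^2=v_1^2$ and $(a^Tv)^2=0$ encode PARTITION.

*The plant.* By Lagrange interpolation, construct $\Psi(\tau)=\sum_{j=0}^d\Psi_j\tau^j$, with $d=Np+1$, such that

$$
\Psi(1)=\Psi(\tfrac12)=0,\qquad \Psi(2^{-l})=H_i\quad\text{for }(i-1)p+2\le l\le ip+1 .
$$

Each $\Psi_j$ is a rational linear combination of the $H_i$. Use the variable $\zeta=(1-s)/(1+s)$, which maps $\Omega$ onto the unit disc, and put

$$
V_\pm(\zeta)=\Big(I,\ \tfrac12(I\pm\Psi_0),\ \tfrac\zeta2(I\pm\Psi_1),\ \dots,\ \tfrac{\zeta^d}2(I\pm\Psi_d)\Big).
$$

These matrices have $q=(d+2)p$ columns and satisfy

$$
V_+(\zeta)V_+(\zeta')^T-V_-(\zeta)V_-(\zeta')^T=\Psi(\zeta\zeta'). \tag{16}
$$

Write $V_+=(I,V_1)$, and consider $z=T_0w+T_uu$, $y=w$, where

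$$
T_0=\begin{pmatrix}V_-\\0\end{pmatrix},\qquad T_u=\begin{pmatrix}-V_1&0\\I&0\end{pmatrix},
$$

and $T_u$ has $p-1$ zero columns. Thus $p_1=m_1=q$, $m_2=q-1$ and $k_u=p-1$. A rational realization with all eigenvalues of $A$ equal to $-1$ can be computed in polynomial time. With zero gains, $T_0$, $T_u$ and $T_y=I$ are the matrices of Theorem 2.2.

At every point, $\operatorname{Im}T_u=\ker V_+$ and $V_+T_0=V_-$. By Theorem 3.1, including attainment in (9), we have $\gamma_*(P)\le1$ if and only if some holomorphic $R=T_0+\Delta$ satisfies

$$
\|R\|_\infty\le1,\qquad \operatorname{rank}(V_+R-V_-)\le p-1\quad\text{throughout the disc}. \tag{17}
$$

*A common zero gives (17).* If $v\neq0$ is a common zero, then $v^T\Psi_jv=0$ for every $j$. Hence $v^T(I+\Psi_j)$ and $v^T(I-\Psi_j)$ have the same length. There is therefore a constant block diagonal orthogonal matrix $R$ with $v^TV_+R=v^TV_-$.

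*A solution of (17) gives a common zero.* By Cramer's rule, there is a holomorphic vector $v(\zeta)\not\equiv0$, real for real $\zeta$, with $v^T(V_+R-V_-)=0$. Put $a=v^TV_+$ and $b=v^TV_-=aR$. By (16) and $\Psi(\frac12)=0$, we have $|a|=|b|$ on the circle $|\zeta|^2=\frac12$.

Fix $\zeta_0$ on this circle. The function $\zeta\mapsto a(\zeta_0)R(\zeta)$ has Euclidean norm at most $|a(\zeta_0)|$, with equality at $\zeta_0$. By the maximum principle, it is constant. Since $R(0)$ is a real contraction, it follows that

$$
b=aR(0),\qquad aR(0)R(0)^T=a
$$

on the circle, and hence throughout the disc. Together with (16), this gives

$$
v(\zeta)^T\Psi(\zeta\zeta')v(\zeta')=0\qquad\text{for all }\zeta,\zeta'\text{ in the disc}.
$$

Fix $i$, and let $g(\zeta,\zeta')=v(\zeta)^TH_iv(\zeta')$. In $(0,1)^2$, this function vanishes on the hyperbolas $\zeta\zeta'=2^{-l}$ for $p$ consecutive positive integers $l$. We show that vanishing for $l-p,\dots,l-1$, where $l>p$, implies vanishing for $l$.

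For $\zeta\in(2^{-l},2^{-p})$, consider the matrix

$$
\Big(g\big(2^{j}\zeta,\ 2^{-l-j'}/\zeta\big)\Big)_{j,j'=0}^{p}.
$$

It has size $p+1$ and rank at most $p$, and its entries with $j>j'$ vanish. Thus $\prod_{j=0}^p h(2^j\zeta)=0$, where $h(\zeta)=g(\zeta,2^{-l}/\zeta)$. Since $h$ is analytic on $(2^{-l},1)$, it vanishes identically, as required.

By induction, $g$ vanishes on these hyperbolas for all large $l$. For each $\zeta\in(0,1)$, the zeros of $g(\zeta,\cdot)$ therefore accumulate at $0$, so $g(\zeta,\cdot)\equiv0$. This holds for every $i$. Any nonzero vector $v(\zeta)$ with $\zeta\in(0,1)$ is then a common real zero.

*State feedback.* Add $T_uK$ to $T_0$, with $K$ constant and rational, so that the value at $\zeta=-1$ becomes $V_+^T(V_+V_+^T)^{-1}V_-$. This is possible because $\operatorname{Im}T_u=\ker V_+$. By (16) and $\Psi(1)=0$, the new $D_{11}$ has norm $1$. Condition (17) is unchanged by this modification and by passing to $P^{\rm FI}$. The assertion follows from (14). $\square$

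## 5. Conclusions

We have determined the lower limit of the optimal $H_\infty$ performance at every stabilizable and detectable plant of the form (1). In a channel without redundancy, a perturbation can remove only the constraints imposed by zeros on the imaginary axis and at infinity. In a channel with defect $k\ge1$, it can remove the constraints imposed by all zeros and can also supply $k$ arbitrary actuators or sensors. Both channels can be treated in this way by one perturbation of the same order.

Two questions remain. Theorem 4.3 concerns the value of the lower limit, and does not settle the complexity of deciding whether $\gamma_*(P)=\gamma(P)$. Also, we have determined the smallest limiting value but not the whole set of limiting values, which can contain intermediate points, as Table 1 shows.

## References

[1] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control", Int. J. Robust Nonlinear Control, 4, 421–448, 1994.

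[2] P. Gahinet and A. J. Laub, "Numerically reliable computation of optimal performance in singular $H_\infty$ control", SIAM J. Control Optim., 35, 1690–1710, 1997.

[3] P. Gahinet and A. A. Stoorvogel, "Continuity properties of the $H_\infty$ optimal gain", Proc. 2nd European Control Conference, 1171–1175, 1993.

[4] F. R. Gantmacher, "The Theory of Matrices", Vol. 2, Chelsea, 1959.

[5] T. Iwasaki and R. E. Skelton, "All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas", Automatica, 30, 1307–1317, 1994.

[6] M. G. Safonov, "Imaginary-axis zeros in multivariable $H^\infty$-optimal control", in "Modelling, Robustness and Sensitivity Reduction in Control Systems" (R. F. Curtain, ed.), Springer, 1987.

[7] C. Scherer, "$H_\infty$-control by state-feedback for plants with zeros on the imaginary axis", SIAM J. Control Optim., 30, 123–142, 1992.

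[8] C. Scherer, "$H_\infty$-optimization without assumptions on finite or infinite zeros", SIAM J. Control Optim., 30, 143–166, 1992.

[9] Y. Sekiguchi and H. Waki, "Perturbation analysis of singular semidefinite program and its application to a control problem", arXiv:1607.05568, first version, 2016.

[10] M. C. Smith, "Well-posedness of $H^\infty$ optimal control problems", SIAM J. Control Optim., 28, 342–358, 1990.

[11] H. L. Trentelman, "Families of linear-quadratic problems: continuity properties", IEEE Trans. Automat. Control, 32, 323–329, 1987.

[12] M. Vidyasagar, "Control System Synthesis: A Factorization Approach", MIT Press, 1985.

[13] H. Waki and N. Sebe, "Application of facial reduction to $H_\infty$ state feedback control problem", arXiv:1606.03529, 2016.

[14] G. X. Wang and Z. He, "On the continuity properties of the $H_\infty$ optimal gain", Acta Automatica Sinica, 27, 98–102, 2001.

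[15] J. H. Wilkinson, "Kronecker's canonical form and the QZ algorithm", Linear Algebra Appl., 28, 285–303, 1979.

[16] K. Zhou, J. C. Doyle and K. Glover, "Robust and Optimal Control", Prentice Hall, 1996.

## A. On the optimal values in Table 1

All four plants are stable and have $y=w$, so their stabilizing controllers are $u=Qw$ with $Q\in RH_\infty$. Put $f(s)=(s-1)/(s+1)$.

For (2) and (P1), the first row of every closed loop equals $(1,0,0)$ at $s=1$, and $Q=0$ has performance $1$.

For (P2), the second row is always $(0,\frac12,0)$. The choice $u_1=0$, $u_2=-w_1/t$ has performance $\frac12$.

For (P3), the transfer matrix from $u$ to $(z_1,z_2)$ is $\left(\begin{smallmatrix}f&t\\t&0\end{smallmatrix}\right)$. Its determinant is $-t^2$, so it is invertible over $RH_\infty$, and both $z_1$ and $z_2$ can be made zero. The third row is always $(0,0,\frac14)$, so the optimal value is $\frac14$.
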